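# Sharp Limits of Alternating Optimization for Joint Interference Mitigation and Data Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver observes sparse data under sparse interference and noise. Liu, Lau and Kong compute the sparse maximum likelihood estimate (MLE) by alternating optimization (AO). They prove convergence from a good initial point when the restricted isometry constant is at most 0.1. We determine how far AO can go when every subproblem is solved exactly.

The sharp restricted isometry threshold is $(\sqrt5-1)/2$. Below it, AO reaches the noise level at a linear rate from every initial point. Above it, AO started from zero can fail without noise. If the other block is projected out instead of subtracted, the sharp threshold is $4\sqrt2-5$.

For Gaussian measurements, sublinear sparsity and a zero start, we find the rates above which no number of iterations recovers a positive fraction of either support. For two noiseless QPSK blocks with equal energy, length $N_S$ and sparsity $K_S$, the threshold is $K_S\log_2(N_S/K_S)$ measurements, whereas $2K_S+1$ suffice for the MLE.

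**Index Terms**—Compressive sensing, interference mitigation, alternating optimization, sharp thresholds

## I. INTRODUCTION

When data and interference are both sparse, a natural receiver estimates one, removes it, estimates the other, and repeats. Liu, Lau and Kong [1] use this alternating optimization (AO) for the sparse MLE with individual sparsity levels (ISLs), solving each subproblem by CoSaMP [2]. Their convergence theorem requires a restricted isometry property (RIP) with constant at most 0.1. It also requires an initial error below about one sixteenth of the smallest nonzero entry. Their analysis rests on the subproblems being solved exactly under these conditions.

In this paper we grant AO an exact subproblem solver, whatever its cost, and find the limits of alternation itself. We also treat the variant that projects out the estimated support of the other block, following the cancellation idea of [3]. Theorems 1 and 2 give the sharp RIP threshold of each variant. Theorem 3 gives the threshold for Gaussian matrices with sublinear sparsity and a zero start.

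Earlier RIP guarantees for this model are sufficient conditions for other algorithms. They include $1/2$ for weighted $\ell_1$ minimization with two levels [4], and $1/\sqrt3$ and $0.478$ at higher RIP orders for iterative hard thresholding (IHT) and CoSaMP in levels [5]. The general analysis of AO over nonconvex sets in [6] requires an initialization condition. Zhao and Luo [7] obtained $(\sqrt5-1)/2$ for IHT from a hard thresholding inequality that is also implied by [8]. That inequality applies to AO when each block has orthonormal columns, but a general exact step is not a thresholding step.

For Gaussian matrices, the closest work is the overlap gap of Gamarnik and Zadik [9], which obstructs local search below a small constant multiple of $K\log N$ measurements. The information-theoretic threshold for a single block is studied in [10]. Two difficulties separate our problem from these results.

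- **Implicit steps:** An exact step has no closed form, so a sharp bound needs comparison points that lose nothing in the worst case.
- **Large, dependent steps:** One step may replace the entire support of a block, and all steps reuse the same measurements.

We address the first by reducing the decrease of the objective to the positivity of a polynomial in the Gram matrix. For the second, we show that two steps fit the observation so well with wrong columns that no later single-block move can introduce a positive fraction of right ones.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $(\cdot)^*$ the conjugate transpose, and $\mathbf I$ the identity. For an index set $J$, $\Phi_J$ is the corresponding column submatrix and $z_J$ is $z$ with the entries outside $J$ set to zero. A subscript $b$ restricts a set, vector or matrix to block $b$. We write $o_P(1)$ for a term tending to zero in probability, and "w.h.p." for probability tending to one.

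## II. SYSTEM MODEL

As in [1], the receiver observes
$$y=\Phi x+n\in\mathbb C^M,\qquad \Phi=[\Phi_S\ \ \Phi_I].$$
Block $b\in\{S,I\}$ has $N_b$ coordinates. The support $T$ of $x$ satisfies $|T_b|=K_b$. Put $N=N_S+N_I$, $K=K_S+K_I$ and
$$\Sigma=\{z:\|z_b\|_0\le K_b\text{ for every }b\},\qquad \varepsilon(z)=\|y-\Phi z\|.$$
A *sparse MLE* is a minimizer of $\varepsilon$ over $\Sigma$. We use inequality constraints so that minimizers exist.

**Definition 1** (ISLs-RIP). The matrix $\Phi$ has the ISLs-RIP with constant $\delta$ if $(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$ whenever $\|z_b\|_0\le2K_b$ for every $b$.

**Definition 2** (Exact AO). A *$b$-step* from $z\in\Sigma$ minimizes $\varepsilon(z')$ over $z'\in\Sigma$, subject to one of the following constraints.

- **AO-SUB:** $z'$ equals $z$ outside block $b$.
- **AO-PROJ:** outside block $b$, the support of $z'$ is contained in that of $z$.

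Each algorithm starts at $z^{(0)}\in\Sigma$ and alternates between the two blocks. The point after $i$ steps is $z^{(i)}$.

AO-SUB is the algorithm of [1] with exact subproblem solutions. In both algorithms, $\varepsilon(z^{(i)})$ is nonincreasing.

## III. SHARP RIP THRESHOLDS

Throughout this section,
$$\delta_*=\frac{\sqrt5-1}{2}\approx0.618\ \text{ for AO-SUB},\qquad \delta_*=4\sqrt2-5\approx0.657\ \text{ for AO-PROJ}.$$

### A. Global Convergence Below the Threshold

The main lemma holds for any number $m\ge2$ of blocks, with the same definitions of $\Sigma$, the ISLs-RIP and a step. Put $\theta=1/m$, $\omega=(1-\theta)^{-1/2}$ and
$$\delta_*(m)=\frac{2}{1+\sqrt{9-8\theta}}\ \text{ for AO-SUB},\qquad \delta_*(m)=1-\frac{2}{(1+\omega)^2}\ \text{ for AO-PROJ}.$$
Then $\delta_*(2)=\delta_*$.

**Lemma 1** (Contraction by One Block). *Suppose $\Phi$ has the ISLs-RIP with constant $\delta<\delta_*(m)$. There is $q\in(0,1)$, depending only on $\delta$ and $m$, such that for every $z\in\Sigma$, some step from $z$ has a feasible point $z^+$ with*
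$$\|\Phi(x-z^+)\|\le q\|\Phi(x-z)\|.$$

*Proof:* Let $\kappa=(1+\delta_*(m))/(1-\delta_*(m))$ and fix $L$ with $1+\delta<L<\kappa(1-\delta)$. Let $Z=\operatorname{supp}z$, and work on the coordinates $U=T\cup Z$. Define
$$G=\Phi_U^*\Phi_U/L,\qquad H=\mathbf I-G,\qquad \|v\|_G^2=v^*Gv.$$
The spectrum of $G$ lies in the compact interval $[\mu,(1+\delta)/L]\subset(1/\kappa,1)$, where $\mu=(1-\delta)/L$.

Let $w$ minimize $\|x-w\|_G$ among vectors supported in $Z$. Put
$$h=x-w,\quad g=Gh,\quad \zeta=Hh=h-g,\quad P=T\setminus Z,\quad Q=Z\setminus T.$$
The normal equations show that $g$ is supported in $P$. Hence $\zeta=-w$ on $Q$. Moving from $w$ to $w+d$ decreases the squared error by
$$\Delta(d)=\|h\|_G^2-\|h-d\|_G^2=2\operatorname{Re}g^*d-\|d\|^2+d^*Hd.$$
For each block $b$ we choose a move $d^b$ equal to $\zeta$ on $Q_b$. Block $b$ of $w+d^b$ is then supported in $T_b$.

*Moves for AO-SUB.* Take $d^b=\zeta_b$. Since $H$ is positive semidefinite, $\sum_b\zeta_b^*H\zeta_b\ge\theta\,\zeta^*H\zeta$. Therefore
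$$\sum_b\Delta(d^b)\ge h^*H(2\mathbf I-3H+\theta H^2)h.\tag{1}$$
The polynomial $2-3s+\theta s^2$ decreases on $[0,1]$. It vanishes at $s=1-1/\kappa$, because $\delta_*(m)$ solves $1-\delta-2(1-\theta)\delta^2=0$. It is thus positive on the spectrum of $H$.

*Moves for AO-PROJ.* Here $\kappa=\omega^2+2\omega$. Put
$$\ell=\theta\omega,\qquad \lambda=\frac{\ell}{1+\ell},\qquad p=g+\lambda\zeta,\qquad f=g^*\zeta=h^*GHh\ge0.$$
We have $h^*Hh=f+\|\zeta\|^2$. Expanding $(d-\lambda h)^*H(d-\lambda h)\ge0$ gives
$$\Delta(d)\ge\|p\|^2-\|d-p\|^2-\lambda^2(f+\|\zeta\|^2).$$
Let $d^b$ equal $\zeta$ on $Q_b$, zero on $P\setminus P_b$, and $p$ elsewhere. The average of $\|d^b-p\|^2$ over $b$ is $\theta(1-\lambda)^2\|\zeta_Q\|^2+(1-\theta)\|p_P\|^2$. Hence the average $\bar\Delta$ of $\Delta(d^b)$ satisfies
$$\bar\Delta\ge\theta\|g+\lambda\zeta_P\|^2-\lambda^2\|\zeta_P\|^2-\lambda^2f-\theta(1-\lambda)^2\|\zeta_Q\|^2.$$
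Using $\|\zeta_Q\|^2\le\|\zeta\|^2-\|\zeta_P\|^2$ and $(1-\theta)\ell^2=\theta^2$, we get
$$\frac{\bar\Delta}{\theta(1-\lambda)^2}\ge(1+\ell)^2\|g\|^2+\omega^{-2}\|\zeta_P\|^2+\big(2\ell(1+\ell)-\theta\omega^2\big)f-\|\zeta\|^2.$$
The first two terms sum to at least $2(1+\ell)f/\omega$, since $f\le\|g\|\|\zeta_P\|$. As $\ell+1/\omega=\omega$, the total coefficient of $f$ is $2\omega+\theta\omega^2=\kappa-1$. Thus
$$\frac{\bar\Delta}{\theta(1-\lambda)^2}\ge(\kappa-1)f-\|\zeta\|^2=h^*H(\kappa G-\mathbf I)h.\tag{2}$$

*From $w$ to $z$.* The eigenvalues of the matrices in (1) and (2) have a positive lower bound depending only on $\delta$ and $m$. So there is $c=c(\delta,m)\in(0,1)$ such that some block $b$ satisfies
$$\|x-w-d^b\|_G\le(1-c)\|x-w\|_G\le(1-c)\|x-z\|_G.$$
Suppose first that $\|z-w\|\le(c/2)\|x-z\|_G$. Let $z^+$ equal $w+d^b$ on block $b$ and $z+d^b$ elsewhere. This point is feasible for a $b$-step, and $\|x-z^+\|_G\le(1-c/2)\|x-z\|_G$.

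Otherwise, let $r=(G(x-z))_Z=(G(w-z))_Z$. Then $\|r\|\ge\mu\|w-z\|$, and some block $b$ has $\|r_b\|^2\ge\theta\|r\|^2$. The feasible point $z^+=z+r_b$ decreases the squared error by at least
$$\|r_b\|^2\ge\tfrac14\theta\mu^2c^2\|x-z\|_G^2.$$
Both cases give the required contraction. ■

**Theorem 1** (Convergence from Every Initial Point). *Suppose $\Phi$ has the ISLs-RIP with constant $\delta<\delta_*$, and let $q$ be as in Lemma 1 with $m=2$. For every $z^{(0)}\in\Sigma$, every choice of minimizers and every $i\ge1$,*
$$\|z^{(i)}-x\|\le\frac{q^{i-1}\varepsilon(z^{(0)})}{\sqrt{1-\delta}}+C\|n\|,\qquad C=\frac{2}{(1-q)\sqrt{1-\delta}}.$$
*If also $\min_{j\in T}|x(j)|>C\|n\|$, then the sparse MLE is unique and $z^{(i)}$ converges to it.*

*Proof:* Repeating a $b$-step cannot decrease $\varepsilon$, since the feasible set does not grow. Hence, for $i\ge1$, the point $z^{(i+1)}$ is at least as good as every feasible point of either step from $z^{(i)}$. Lemma 1 gives
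$$\varepsilon(z^{(i+1)})\le q\|\Phi(x-z^{(i)})\|+\|n\|\le q\,\varepsilon(z^{(i)})+(1+q)\|n\|.$$
The error bound follows by iterating this and using
$$\sqrt{1-\delta}\,\|z-x\|\le\varepsilon(z)+\|n\|\qquad(z\in\Sigma).\tag{3}$$

Now assume the condition on the smallest entry. By (3), every sparse MLE is within $C\|n\|$ of $x$. It therefore has support $T$ and equals the least squares fit on $T$. All sufficiently late iterates also have support $T$.

For these iterates put $r=(\Phi^*(y-\Phi z^{(i)}))_T$. The points $z^{(i)}+r_b/(1+\delta)$ are feasible, so
$$\varepsilon(z^{(i)})^2-\varepsilon(z^{(i+1)})^2\ge\frac{\|r\|^2}{2(1+\delta)}.$$
Thus $r\to0$, and the iterates converge to the least squares fit on $T$. ■

### B. Failure Above the Threshold

**Theorem 2** (Matching Counterexamples). *Let $\delta_*<\delta<1$, $K_S\ge1$, $K_I\ge2$ and $N_b>K_b$, and let $t\ge2$ be an integer. There are a real matrix $\Phi$ with $O(tK\ln(eN/K))$ rows and a real vector $x$ such that:*

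1) *$\Phi$ has the ordinary RIP of order $tK$ with constant $\delta$, and hence the ISLs-RIP;*
2) *with $n=0$, $z^{(0)}=0$ and the data block first, one fixed index of $T_S$ is missing from every iterate.*

*The example for AO-SUB also defeats the CoSaMP-based algorithm of [1] started from zero.*

*Proof:* We first take $K_S=1$ and $K_I=2$, with data columns $u_1,u_2$ and interference columns $v_1,v_2,v_3$. The true columns are $u_1,v_1,v_3$.

*Example for AO-SUB.* Choose $a\in(\delta_*,\delta)$ so that $\eta=\sqrt{\delta^2-a^2}\le1/2$. Note that $1-a^2<a$. With $e_1,\dots,e_5$ orthonormal, set
$$u_1=e_1,\qquad u_2=ae_3+\sqrt{1-\delta^2}\,e_4+\eta e_5,$$
$$v_1=e_3,\qquad v_2=ae_1+\sqrt{1-a^2}\,e_2,\qquad v_3=e_5,$$
and let $y=u_1+v_1+\eta^{-1}v_3$. Each block is orthonormal. The cross Gram matrix has orthogonal rows $(0,a,0)$ and $(a,0,\eta)$, so the full Gram matrix has spectrum in $[1-\delta,1+\delta]$.

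A $b$-step keeps the $K_b$ correlations of largest modulus. For the two blocks, these correlations are
$$\big(1-az_I(2),\ \ a-az_I(1)+1-\eta z_I(3)\big)$$
and
$$\big(1-az_S(2),\ \ a-az_S(1),\ \ \eta^{-1}-\eta z_S(2)\big).$$
The first step gives $z_S=(0,1+a)$.

Suppose $z_S=(0,\beta)$ with $a\le\beta\le1+a$. Then $|1-a\beta|<a<\eta^{-1}-\eta\beta$, so the next step gives $z_I=(0,a,\eta^{-1}-\eta\beta)$. The data correlations become $(1-a^2,\,a+\eta^2\beta)$. The following step therefore gives $z_S=(0,a+\eta^2\beta)$, which has the assumed form. By induction, $u_1$ is never selected.

*Example for AO-PROJ.* Put $\beta=1/\sqrt2$, take $\alpha>\beta+\beta^2$, and let $w=(\sqrt\alpha,\sqrt\beta,\sqrt\alpha,\sqrt\beta)^{\mathsf T}$. Give $u_1,u_2,v_1,v_2$ the Gram matrix $L(\mathbf I+ww^*)^{-1}$.

Its condition number is $1+2\alpha+2\beta$. As $\alpha\downarrow\beta+\beta^2$, this tends to $2+2\sqrt2=(1+\delta_*)/(1-\delta_*)$. We can thus choose $\alpha$ and $L$ so that the spectrum lies in $(1-\delta,1+\delta)$.

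Let $D(\cdot)$ be the squared distance from $u_1+v_1$ to the span of the listed columns. The Schur complement formula gives
$$D(u_2,v_2)=\frac{2L}{1+2\alpha}<\frac{L(1+\beta)}{1+\alpha+\beta}=D(u_1,v_2)=D(u_2,v_1).$$
The strict inequality is equivalent to $\alpha>\beta+\beta^2$.

Let $v_3=e+\eta u_2$, where $e$ is a unit vector orthogonal to the four columns. For small $\eta>0$, continuity preserves the spectral bound and gives
$$D(u_2,v_2,v_3)<\min\{D(u_1,v_2,v_3),\,D(u_2,v_1,v_3)\}.\tag{4}$$

Take $y=u_1+v_1+Bv_3$ with $B$ large. The first step selects $u_2$, because $v_3$ has strictly larger normalized correlation with $u_2$ than with $u_1$. Every later iterate then has $\varepsilon^2\le D(u_2,v_2,v_3)$. Such an iterate must use $v_3$, since otherwise $\varepsilon\ge B$. By (4), its support is either $\{u_2,v_2,v_3\}$ or $\{u_1,v_1,v_3\}$. The second iterate has the former support, and no single step leads from the former to the latter.

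*General dimensions.* Add $K_S-1$ data columns and $K_I-2$ interference columns, orthonormal and supported on new rows. Give them true amplitudes so large that every step keeps all of those in its block. This is possible because the iterates above are bounded.

Put the remaining columns on further new rows, using a matrix with RIP constant $1/2$ at order $tK$. Such a matrix exists with $O(tK\ln(eN/K))$ rows [11]. These columns always receive zero coefficients, so the iterates on the five original columns are unchanged. The direct sum has the required RIP.

Finally, in the AO-SUB example, at most $K_b+1\le2K_b$ columns of block $b$ correlate with the target of a step. They are orthonormal and orthogonal to the rest of the block. Every CoSaMP iteration includes them all, fits them exactly and keeps the $K_b$ largest coefficients. It therefore returns the exact minimizer. ■

*Remark 1.* Basis pursuit recovers every real $K$-sparse vector when the RIP constant of order $2K$ is below $1/\sqrt2$ [12]. Both values of $\delta_*$ are smaller than this. For $\delta$ close to $\delta_*$, a linear program thus solves the instances on which exact AO fails. Rank-one perturbations of the identity, used above and below, also underlie the sharpness examples in [12].

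### C. Several Interferers

Let $n=0$. Call $z\in\Sigma\setminus\{x\}$ *spurious* if no step from $z$ decreases $\varepsilon$.

**Corollary 1** (Thresholds for $m$ Blocks). *Under the ISLs-RIP with $\delta<\delta_*(m)$, there is no spurious point. For every $\delta\in(\delta_*(m),1)$, some instance with ISLs-RIP constant $\delta$ has one.*

*Proof:* The first claim follows from Lemma 1. For the second, take $N_b=2$, $K_b=1$ and $x_b=(1,0)$ in every block.

For AO-SUB, use the Gram matrix $(1+\delta)\mathbf I-\theta\delta vv^*$ with $v_b=(1,-1)$, and let $z_b=(0,\delta)$. Both columns of a block have squared norm $1+\delta-\theta\delta$. Their correlations with the target of the step are $1-(1-\theta)\delta^2$ and $\delta(1+\delta-\theta\delta)$. The second is larger when $\delta>\delta_*(m)$, so each step returns $z$.

For AO-PROJ, use $L(\mathbf I+ww^*)^{-1}$ with $w_b=(\sqrt\alpha,\sqrt\beta)$, $\beta=(m(m-1))^{-1/2}$ and $\alpha>\beta+\beta^2$. The least squares fit on all the wrong columns has smaller squared residual than any fit with one block corrected:
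$$\frac{Lm}{1+m\alpha}<\frac{L(m-1)(1+\beta)}{1+\beta+(m-1)\alpha}.$$
It is therefore spurious. The condition number $1+m(\alpha+\beta)$ tends to $\omega^2+2\omega$ as $\alpha\downarrow\beta+\beta^2$, so suitable $\alpha$ and $L$ give the required RIP. ■

Both thresholds decrease to $1/2$ as $m\to\infty$. The agreement with the IHT constant of [7] is particular to AO-SUB with two blocks.

## IV. SHARP THRESHOLD FOR GAUSSIAN MEASUREMENTS

### A. Asymptotic Model and Residual Bounds

Return to two blocks and let $M\to\infty$ under the following assumptions.

- The entries of $\Phi$ are i.i.d. $\mathcal{CN}(0,1/M)$. The noise $n\sim\mathcal{CN}(0,\sigma^2\mathbf I/M)$ is independent of $\Phi$, with $\sigma\ge0$ fixed.
- For each block, $K_b\to\infty$, $N_b/K_b\to\infty$ and $K_b\ln(N_b/K_b)/M\to R_b\in(0,\infty)$. In particular, $K=o(M)$.
- The vector $x$ is deterministic. The $j$ largest entries of $x_b$ have energy $F_b(j/K_b)+o(1)$, uniformly in $j$. Here $F_b$ is a fixed Lipschitz function with $F_b(0)=0$ and $F_b(1)=E_b>0$.

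The last assumption covers QPSK and 16QAM, the modulations used in [1], with convergent symbol frequencies. Put $E=E_S+E_I+\sigma^2$ and
$$C_b=\sup_{0<\tau\le1}\frac1\tau\ln\frac{E}{E-F_b(\tau)}\in(0,\infty).$$
For constant-modulus symbols, $F_b(\tau)=\tau E_b$, and so
$$C_S=\ln\Big(1+\frac{E_S}{E_I+\sigma^2}\Big),\qquad C_I=\ln\Big(1+\frac{E_I}{E_S+\sigma^2}\Big).$$
These are the capacities obtained by treating the other block as noise.

The next two lemmas use known methods: a first-moment bound in the spirit of [9], and successive encoding in the spirit of [13].

**Lemma 2** (Uniform Lower Bound). *For an index set $J$, put $\tau_b=|J_b\cap T_b|/K_b$ and $\nu_b=|J_b\setminus T_b|/K_b$. Uniformly over all $J$ with $\nu_S,\nu_I\le1$,*
$$\operatorname{dist}^2(y,\operatorname{span}\Phi_J)\ge\big(E-F_S(\tau_S)-F_I(\tau_I)\big)e^{-\nu_SR_S-\nu_IR_I}-o_P(1).$$

*Proof:* Fix $\xi\in(0,1)$. We may replace $y$ by $y'=\Phi x_{T\setminus J}+n$. This Gaussian vector is independent of $\Phi_J$, and
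$$\mathbb E\|y'\|^2\ge E-F_S(\tau_S)-F_I(\tau_I)-o(1).$$
There are at most $2^K=e^{o(M)}$ such vectors. By the Chernoff bound, w.h.p. they all satisfy $\|y'\|^2\ge(1-\xi)\mathbb E\|y'\|^2$. This settles the cases $J=\emptyset$ and $y'=0$.

Otherwise let $j=|J|\le2K$. The ratio $\operatorname{dist}^2(y',\operatorname{span}\Phi_J)/\|y'\|^2$ has the $\mathrm{Beta}(M-j,j)$ law. The probability that it is at most $u\le1$ is bounded by
$$\binom{M-1}{j-1}u^{M-j}\le e^{o(M)}u^{M-2K}.$$
Write $\rho=\nu_SR_S+\nu_IR_I$. The number of sets with given $(\nu_S,\nu_I)$ is at most $2^K\prod_b\binom{N_b}{\nu_bK_b}\le e^{M\rho+o(M)}$. Take $u=e^{-\rho-\xi}$ and sum over these sets and the at most $(K+1)^2$ pairs $(\nu_S,\nu_I)$. The total failure probability is at most $e^{-\xi M+o(M)}$. Since $\xi$ is arbitrary, the lemma follows. ■

**Lemma 3** (Fitting with Wrong Columns). *Fix $\nu\in[0,1]$. Let $r$ be independent of the columns of block $b$ outside $T_b$. There is a vector $w$, supported on at most $\nu K_b$ of those columns, such that*
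$$\|r-\Phi w\|^2\le\big(e^{-\nu R_b}+o_P(1)\big)\|r\|^2.$$

*Proof:* Assume $r\ne0$. From those columns, form $\lfloor\nu K_b\rfloor$ disjoint groups of size $B=\lfloor N_b/K_b\rfloor-1$. For each group in turn, subtract from the current residual its projection onto the best column of the group.

For one fresh column, the fraction of energy remaining has distribution function $u^{M-1}$. Each group therefore multiplies the energy by $e^{-X/(M-1)}$, where $X$ is the maximum of $B$ independent standard exponentials. These maxima are independent, with mean $\ln B+O(1)$ and variance at most $\pi^2/6$. By Chebyshev's inequality, their sum divided by $M-1$ tends to $\nu R_b$ in probability. ■

### B. The Threshold for Alternating Optimization

Define the overlap $\tau_b(z)=|T_b\cap\operatorname{supp}z|/K_b$. Any tie in the first step is broken using only $y$ and the columns of the block being updated.

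**Theorem 3** (Iteration Does Not Lower the Threshold). *Under the assumptions above, run AO-SUB or AO-PROJ from $z^{(0)}=0$.*

1) *If $R_S>C_S$ and $R_I>C_I$, then, whichever block goes first,*
$$\sup_{i\ge1}\ \max_b\ \tau_b(z^{(i)})=o_P(1).$$
2) *If $R_b<C_b$ and block $b$ goes first, then $\tau_b(z^{(1)})\ge c$ w.h.p. for some constant $c>0$.*
3) *Suppose both blocks have constant modulus and*
$$R_S<\ln\Big(1+\frac{E_S}{\sigma^2}\Big),\quad R_I<\ln\Big(1+\frac{E_I}{\sigma^2}\Big),\quad R_S+R_I<\ln\frac{E}{\sigma^2},\tag{5}$$
*where (5) imposes nothing if $\sigma=0$. Then both overlaps of every sparse MLE are $1-o_P(1)$. If the hypothesis of part 2 also holds, the same is true of $z^{(i)}$, uniformly in $i\ge2$.*

*Proof:* By symmetry, let block $S$ go first. Define
$$W(\tau_S,\tau_I)=\big(E-F_S(\tau_S)-F_I(\tau_I)\big)e^{-(1-\tau_S)R_S-(1-\tau_I)R_I}.$$
The support of any $z\in\Sigma$ has $\nu_b\le1-\tau_b$. Lemma 2 thus gives, uniformly over $\Sigma$,
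$$\varepsilon(z)^2\ge W(\tau_S(z),\tau_I(z))-o_P(1).\tag{6}$$

*Part 1.* Since $\|y\|^2=E+o_P(1)$, Lemma 3 gives $\varepsilon(z^{(1)})^2\le Ee^{-R_S}+o_P(1)$. The residual $y-\Phi z^{(1)}$ is independent of the interference columns outside $T_I$. A second use of Lemma 3 gives $z'\in\Sigma$ with $z'_S=z^{(1)}_S$, $\tau_I(z')=0$ and $\varepsilon(z')^2\le W(0,0)+o_P(1)$. This point is feasible for the second step, so
$$\sup_{i\ge2}\varepsilon(z^{(i)})^2\le\varepsilon(z')^2\le W(0,0)+o_P(1).\tag{7}$$

We next show that no point with one small overlap and one large overlap attains this level. The definition of $C_b$ gives $1-F_b(\tau)/E\ge e^{-C_b\tau}$. Hence
$$\begin{aligned}\frac{W(\tau_S,\tau_I)}{W(0,0)}&\ge\big(e^{-C_S\tau_S}+e^{-C_I\tau_I}-1\big)e^{R_S\tau_S+R_I\tau_I}\\&=e^{\sum_b(R_b-C_b)\tau_b}\Big[1-\prod_b(e^{C_b\tau_b}-1)\Big].\end{aligned}$$
Let $\gamma=\min_b(R_b-C_b)>0$ and $A=\prod_b(e^{C_b}-1)$. By convexity, the bracket is at least $1-A\tau_S\tau_I$.

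Fix $0<\eta\le\min(1,\gamma)/(4A)$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, the condition $\min_b\tau_b\le\eta<\max_b\tau_b$ implies
$$\frac{W(\tau_S,\tau_I)}{W(0,0)}\ge e^{(\gamma-2A\eta)(\tau_S+\tau_I)}\ge e^{\gamma\eta/2}.$$
By (6) and (7), the following therefore holds w.h.p. for all of $z',z^{(2)},z^{(3)},\dots$ simultaneously: if one overlap is at most $\eta$, so is the other.

Applied to $z'$, this gives $\tau_S(z^{(1)})\le\eta$. A step cannot increase the overlap of the block it does not select. Induction now bounds both overlaps by $\eta$ at every step. Since $\eta$ can be arbitrarily small, part 1 follows.

*Part 2.* Put $V(\tau)=(E-F_S(\tau))e^{-(1-\tau)R_S}$. For fixed $\tau$, subtract from $y$ the contribution of the $\lfloor\tau K_S\rfloor$ largest data entries, and apply Lemma 3 with $\nu=1-\tau$. This shows $\varepsilon(z^{(1)})^2\le V(\tau)+o_P(1)$. Combining it with Lemma 2 gives
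$$V(\tau_S(z^{(1)}))\le\min_{[0,1]}V+o_P(1).\tag{8}$$
The condition $R_S<C_S$ means that $\min V<V(0)$. Continuity of $V$ proves the claim.

*Part 3.* The function $W$ has its unique minimum on $[0,1]^2$ at $(1,1)$, with value $\sigma^2$. This is immediate if $\sigma=0$. If $\sigma>0$, it holds because $\ln W$ is concave and (5) makes the other three corner values larger. By (6), any point with $\varepsilon^2\le\sigma^2+o_P(1)$ has both overlaps $1-o_P(1)$. This applies to every sparse MLE, since $\varepsilon(x)=\|n\|$.

Now let $R_S<C_S$. The function $\ln V$ is concave with $V(1)<V(0)$, so (8) gives $\tau_S(z^{(1)})=1-o_P(1)$.

Let $\Pi$ project onto the span of the columns indexed by $T_S\cup\operatorname{supp}z^{(1)}$, and put $y'=y-\Phi x_S$. We have $\|y'\|^2=E-E_S+o_P(1)$, while Lemma 2 gives $\|y'-\Pi y'\|^2\ge E-E_S-o_P(1)$. Thus $\|\Pi y'\|=o_P(1)$.

Since $x_S$ is feasible for the first step,
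$$\|\Pi y'-\Phi(z^{(1)}-x_S)\|\le\|\Pi y'\|,$$
and so $\|\Phi(z^{(1)}-x_S)\|=o_P(1)$. The point $z^{(1)}+x_I$ is feasible for the second step and has squared residual $\sigma^2+o_P(1)$. All later iterates do at least as well, which completes the proof. ■

*Remark 2.* Part 1 is the new obstruction. Parts 2 and 3 are achievability statements of a familiar kind (compare [9], [10]), included to show that its constants are exact. Under part 1, every iterate has $\|z^{(i)}_S-x_S\|^2\ge E_S-o_P(1)$, so it estimates the data no better than the zero vector does.

**Corollary 2** (AO Versus the Sparse MLE). *In the model above, let $\sigma=0$, $K_S=K_I$, $N_S=N_I$ and $E_S=E_I$, with QPSK symbols. Let $M\sim cK_S\log_2(N_S/K_S)$ with $c>0$ fixed, and start AO from zero. If $c<1$, both overlaps stay $o_P(1)$ forever. If $c>1$, both are $1-o_P(1)$ after two steps. The sparse MLE equals $x$ almost surely whenever $M\ge2K_S+1$.*

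*Proof:* Here $C_S=C_I=\ln2$ and $R_S=R_I=(\ln2)/c$, so Theorem 3 gives the claims for AO. If $|J|\le K<M$ and $T\not\subseteq J$, the Gaussian vector $\Phi x_{T\setminus J}$ almost surely lies outside the span of $\Phi_J$. Hence only the support $T$ gives zero residual, and $\Phi_T$ almost surely has full column rank. ■

*Remark 3.* Theorem 3 is asymptotic and assumes a zero start. It does not cover the CoSaMP initialization suggested in [1], or the finite dimensions simulated there. The positive results of this paper assume exact steps and make no claim about their running time.

## V. CONCLUSION

With exact subproblem solutions, the RIP constant 0.1 in [1] can be raised to any value below $(\sqrt5-1)/2$ and the initialization condition can be dropped, with a noise constant that depends on the RIP constant. Above that threshold no such guarantee holds, at any fixed RIP order. Projecting out the other block moves the threshold to $4\sqrt2-5$.

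For Gaussian measurements with sublinear sparsity and a zero start, the threshold for finding a positive fraction of a support is the same for unlimited iteration as for the better first step. In the symmetric noiseless QPSK case, alternation therefore needs an unbounded factor more measurements than the sparse MLE it is meant to compute.
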